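# Label Alignment Undoes Distribution Shift up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Imani et al. (2024) proposed that label alignment, the tendency of labels to lie near the span of the top singular vectors of the data, can replace the small joint risk assumed in domain adaptation theory. We determine how far this is true. Let binary target labels lie within squared distance $\epsilon$ of the top $k$ principal scores, and let an unknown, possibly nonlinear shift turn each top direction by an angle of at most $\theta$. For $\theta<45^\circ$, target risk $\epsilon/(1-\sin 2\theta)$ is achievable without target labels, for all distributions, ranks and dimensions. For $k\ge2$ this is the minimax risk as $\epsilon\to0$, including the constant. At $45^\circ$ the minimax risk is at least $1/2$ even when $\epsilon=0$. Thus aligned labels are recovered exactly after a shift of constant size, even when every classifier has constant joint error. We give a finite-sample bound, an extension to class imbalance, and a semidefinite program that works up to the threshold. Along $T$ successive rotations, each below the threshold, the optimal risk has order $\min\{1,\epsilon\min(T,k)\}$.

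## 1. Introduction

A learner in unsupervised domain adaptation receives labeled data from a source distribution and unlabeled data from a target distribution, and is judged on the target. Some link between the two is needed (Ben-David et al., 2010b). The standard theory assumes that one classifier does well on both. Its bounds contain the error of the best such classifier, the optimal joint risk (Ben-David et al., 2010a). This term cannot be estimated without target labels. It is large whenever the shift carries many points of one class to places occupied by the other.

Imani et al. (2024) proposed to rely on a property of each domain separately. In many datasets the labels lie mostly in the span of a few top singular vectors (Imani et al., 2022), and these vectors can be computed without labels. Their regularizer places the predictor in the top subspace of the target. In rank one, under a sign condition, the result is parallel to the optimal target predictor. In higher rank this requires an identity between the source and target regression coefficients, and they give no bound on the target risk. This leaves open how much shift label alignment can undo, and how accurately.

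In this work we answer that question. Let $\epsilon$ be the label energy outside the top $k$ principal scores of the target, and let $\theta$ be the largest angle by which the shift turns one of those directions. For $k\ge 2$ and $\theta<45^\circ$, the minimax target risk is

$$
(1-o(1))\,\frac{\epsilon}{1-\sin2\theta}\qquad(\epsilon\to0),
$$

and the upper bound holds for every $\epsilon$. There is no joint risk term and no additive divergence term. The size of the shift only multiplies the misalignment. For example, if the classes move by Wasserstein distance $\Delta$, one can achieve twice the label energy outside the directions with singular value at least $4\Delta$. The cutoff can be lowered to $c\Delta$, with a larger constant, exactly when $c>\sqrt2$. The reason is that the difference between two binary labelings that are both compatible with the source must itself be poorly aligned.

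Section 2 defines alignment and the angle of a shift, and Section 3 presents the method. Section 4 begins with a small example, states the main theorem, and then treats samples, computation and chains of shifts. Section 5 covers earlier work. Section 6 shows that the phenomenon disappears for real-valued labels, or if alignment is replaced by a margin.

## 2. Background: Label Alignment

### 2.1 Linear Regression and Notations

The source is $(x,y)\sim P$ and the target is $(\tilde x,\tilde y)\sim\tilde P$. Features lie in $\mathbb R^d$ and have finite second moments. Labels lie in $\{\pm1\}$ and may be noisy. A finite dataset is the special case of an empirical distribution. The learner is given $P$ and the law of $\tilde x$.

We write $|\cdot|$ for the Euclidean norm and $\|f\|=(\mathbb Ef^2)^{1/2}$. The angle between two random variables in $L^2$ is $\angle(f,g)$, taken to be $\pi/2$ if either is zero. The risk of a predictor $f$ is $\mathcal R(f)=\mathbb E(f(\tilde x)-\tilde y)^2$. It bounds the classification error of $\operatorname{sign}f$.

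Let $\mathbb E\tilde x\tilde x^\top$ have eigenvalues $\tilde\sigma_1^2\ge\dots\ge\tilde\sigma_d^2$ and eigenvectors $\tilde v_i$. Fix $k$ with $\tilde\sigma_k>0$ and put $\tilde V_k=\operatorname{span}(\tilde v_1,\dots,\tilde v_k)$. The *scores* of the two domains are

$$
\tilde z=(\tilde v_i^\top\tilde x/\tilde\sigma_i)_{i\le k},\qquad z=(\tilde v_i^\top x/\tilde\sigma_i)_{i\le k},
$$

so that $\mathbb E\tilde z\tilde z^\top=I$. The orthogonal projection onto linear functions of $\tilde z$ is $\Pi f=\mathbb E[f\tilde z]^\top\tilde z$. We identify $w\in\mathbb R^k$ with the predictor $w^\top\tilde z$.

### 2.2 Label Alignment

A *labeling* of the target is the law $Q$ of a pair $(\tilde x,y')$ with $y'\in\{\pm1\}$ and the given feature marginal. Its least-squares weights and its *misalignment* are

$$
w(Q)=\mathbb E[y'\tilde z],\qquad \epsilon_k(Q)=\|y'-\Pi y'\|^2=1-|w(Q)|^2 .
$$

With $w^*=w(\tilde P)$, we have

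$$
\mathcal R(w)=\epsilon_k(\tilde P)+|w-w^*|^2. \tag{1}
$$

Misalignment is the label energy on singular directions $k+1,\dots,d$, plus the energy outside the span of all features. Imani et al. (2024) count only the first part. Section 6.3 shows that the second must be counted too. We assume nothing about alignment in the source.

### 2.3 Measuring the Shift

A *matching* of two laws $P,Q$ with equal class proportions is a triple $(x,x',y)$ with $(x,y)\sim P$ and $(x',y)\sim Q$. The class-conditional Wasserstein distance $W_2(P,Q)$ is the least value of $(\mathbb E|x-x'|^2)^{1/2}$ over matchings. We use a weaker quantity, the *angle* of the shift:

$$
\theta(P,Q)=\sup_{0\ne v\in\tilde V_k}\ \min_{\text{matchings}}\ \angle(v^\top x,\,v^\top x').
$$

The matching may depend on $v$, as in max-sliced distances (Deshpande et al., 2019). The minimum is attained by pairing the quantiles of the two projections within each class. Movement orthogonal to $\tilde V_k$ is unrestricted.

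**Lemma 1.** *The angle satisfies the triangle inequality. Let $Q$ be a labeling of the target and let $\theta<\pi/2$. If some matching of $P$ and $Q$ satisfies $\mathbb E(z-\tilde z)(z-\tilde z)^\top\preceq\sin^2\theta\, I$, then $\theta(P,Q)\le\theta$. This holds in particular if $W_2(P,Q)\le\tilde\sigma_k\sin\theta$.*

This is why the top directions matter: a displacement of a given size turns them the least.

## 3. Label Alignment for Domain Adaptation

Given a bound $\theta$ on the shift, call a labeling $Q$ *admissible* if $\theta(P,Q)\le\theta$. Our method uses the source only to decide which labelings are admissible, and uses alignment to choose among them.

> **Algorithm 1: Most Aligned Labeling**
>
> 1. Take the labeled source, the unlabeled target, a rank $k$ and an angle $\theta$.
> 2. Compute $\tilde V_k$ and the scores of both domains.
> 3. Find an admissible labeling $Q$ of least misalignment.
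> 4. Return $w(Q)$.

Algorithm 1 does not need a bound $\epsilon$ on the true misalignment. When such a bound is known, the *center rule* returns the center of the smallest ball containing $w(Q)$ for all admissible $Q$ with $\epsilon_k(Q)\le\epsilon$.

Step 3 maximizes the convex function $|w(Q)|^2$, so we also give a convex relaxation. Consider datasets $(z_i,y_i)_{i\le n}$ and $(\tilde z_j)_{j\le m}$. Call a coupling $\gamma$ of their uniform distributions *short* if

$$
\sum_{i,j}\gamma_{ij}(z_i-\tilde z_j)(z_i-\tilde z_j)^\top\preceq\sin^2\theta\,I .
$$

Let $b_1,\dots,b_m$ be formal variables for the target labels, and put $w(b)=\frac1m\sum_jb_j\tilde z_j$. The unknowns are linear functionals $L_{ij}$ on polynomials in $b$ of degree at most two. The intended solution is $L_{ij}(p)=\gamma_{ij}\,p(\tilde y)$. With $L=\sum_{ij}L_{ij}$, minimize $1-L(|w(b)|^2)$ subject to:

- **(S1)** $L(1)=1$, $\ \sum_jL_{ij}=L/n$ for each $i$, and $\sum_iL_{ij}=L/m$ for each $j$.
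- **(S2)** For all $i,j,l$ and all affine $p$, we have $L_{ij}(p^2)\ge0$, $\ L_{ij}(b_l^2-1)=0$ and $L_{ij}((b_j-y_i)^2)=0$.
- **(S3)** For all $a\in\mathbb R^k$,
$$\sum_{i,j}L_{ij}\Big(\big[(w(b)-a)^\top(z_i-\tilde z_j)\big]^2\Big)\le\sin^2\theta\; L\big(|w(b)-a|^2\big).$$

The output is $\hat w=L(w(b))$. Each $L_{ij}$ is a positive semidefinite matrix of order $m+1$. Constraint (S3) says that a quadratic polynomial in $a$ is nonnegative, which is one matrix inequality of order $k+1$. This is therefore a semidefinite program of size polynomial in $n$, $m$ and $k$.

## 4. Label Alignment as Error Correction

We first explain the threshold in a simple case and then state the general results. The proofs are in the appendices. Unless stated otherwise, $0<\theta<\pi/4$ and $s=\sin2\theta$.

### 4.1 Rotated Square Example

Let the source be uniform on the four points $(\pm1,\pm1)$, labeled by the first coordinate. Obtain the target by rotating the points through an unknown angle $\alpha$. Then $\epsilon_2(\tilde P)=0$ and $\theta(P,\tilde P)\le|\alpha|$. If $|\alpha|<\pi/4$, the unlabeled target determines $\alpha$. The rotations by $\pi/4$ and $-\pi/4$, however, give the same unlabeled target and opposite labels on half of it.

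No distribution becomes ambiguous earlier. Suppose $y_1$ and $y_2$ are distinct admissible labelings with zero misalignment. Then $y_1-y_2$ is a linear function $v^\top\tilde x$, with $y_1v^\top\tilde x\ge0$ and $y_2v^\top\tilde x\le0$. The source variable $y\,v^\top x$ is therefore within angle $\theta$ of a nonnegative variable, and also within angle $\theta$ of a nonpositive one. Its positive and negative parts each carry at most a fraction $\sin^2\theta$ of its energy. This forces $\theta\ge\pi/4$.

### 4.2 Generalized Setting

The following inequality is the sharp quantitative form of that argument.

**Theorem 2.** *Let $y_1,y_2\in\{\pm1\}$ be defined jointly with $\tilde x$ in any way, and let $Q_1,Q_2$ be the corresponding labelings. If $\theta(Q_1,Q_2)\le\varphi$, where $0<\varphi\le\pi/2$, then*

$$
\|\Pi(y_1-y_2)\|^2\le\sin\varphi\;\|y_1-y_2\|^2 .
$$

Let $\mathcal M_k(\epsilon,\theta)$ be the minimax expected risk over all pairs with $\epsilon_k(\tilde P)\le\epsilon$ and $\theta(P,\tilde P)\le\theta$. Learners may be randomized and may output nonlinear predictors. Our main result is the following.

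**Theorem 3.**

*(a) Suppose $\epsilon_k(\tilde P)\le\epsilon$ and $\theta(P,\tilde P)\le\theta$. Then the center rule has risk at most*

$$
\frac{\epsilon}{1-\sin2\theta}.
$$

*Every admissible $Q$ with $\epsilon_k(Q)\le\epsilon$, and in particular the choice of Algorithm 1, satisfies $\mathcal R(w(Q))\le\frac{1+3s}{1-s}\epsilon$.*

*(b) For every $k\ge2$,*

$$
\lim_{\epsilon\downarrow0}\frac{\mathcal M_k(\epsilon,\theta)}{\epsilon}=\frac1{1-\sin2\theta}.
$$

*The limit is the same on the smaller class of shifts with $W_2(P,\tilde P)\le\tilde\sigma_k\sin\theta$.*

*(c) For every $k\ge2$, $\mathcal M_k(0,\pi/4)\ge1/2$.*

A Wasserstein bound on the shift determines a suitable rank from unlabeled data.

**Corollary 4.** *Suppose $W_2(P,\tilde P)\le\Delta$ for a known $\Delta>0$, and let $k$ be the number of singular values with $\tilde\sigma_i\ge c\Delta$. If $c>\sqrt2$ and $\epsilon_k(\tilde P)\le\epsilon$, then risk*

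$$
\frac{c^2}{(\sqrt{c^2-1}-1)^2}\,\epsilon
$$

*is achievable. For $c=4$ this is at most $2\epsilon$. For $c\le\sqrt2$, no bound of the form $C\epsilon$ holds over all pairs.*

For multi-class labels, apply Theorem 3 to each one-versus-rest problem and add the bounds. A matching that preserves the class preserves each binary label. The same constant therefore relates total risk to total misalignment, whatever the number of classes.

Class proportions may also change. Call $qP$ a *$B$-reweighting* of $P$ if $q(x,y)>0$ is a density with $\sup q\le B\inf q$.

**Proposition 5.** *Suppose $\epsilon_k(\tilde P)\le\epsilon$ and $\theta(qP,\tilde P)\le\theta$ for some unknown $B$-reweighting. Put $\theta_B=\arctan B^{-1/2}$. If $\theta<\theta_B$, then risk $\epsilon/\sin^2(\theta_B-\theta)$ is achievable.*

If the reweighting depends only on the class, one can balance the source first. Then $B$ need only bound the ratio of the two target class sizes, however imbalanced the source was.

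### 4.3 Samples and Computation

The angle involves only one-dimensional projections, and it has to be estimated only to constant accuracy. In the next theorem $\tilde V_k$ is fixed before sampling. It may be any $k$-dimensional subspace on which the target second moment is nonsingular, such as one estimated from a separate unlabeled sample. Misalignment and angles then refer to that subspace.

**Theorem 6.** *Suppose $\epsilon_k(\tilde P)\le\epsilon$ and $\theta(P,\tilde P)\le\theta<\theta'<\pi/4$. Suppose that in each domain $|v^\top x|\le R\|v^\top x\|$ almost surely for all $v\in\tilde V_k$. Draw $n$ labeled source points and $n$ unlabeled target points, where*

$$
n\ge CR^4\,\frac{k+\log(2/\delta)}{(\theta'-\theta)^4}.
$$

*With probability at least $1-\delta$, Algorithm 1, run on the empirical distributions with angle $\theta'$, has risk at most*

$$
\frac{C}{1-\sin2\theta'}\Big(\epsilon+\sqrt{\log(2/\delta)/n}\Big).
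$$

*Here $C$ is an absolute constant.*

The relaxation of Section 3 reaches the same threshold. For smaller angles a simple alternation suffices.

**Theorem 7.** *Consider finite datasets with $\epsilon_k(\tilde P)\le\epsilon$. Suppose some short coupling joins only points with equal labels.*

*(a) Every optimal solution of (S1)–(S3) gives $\mathcal R(\hat w)\le 8\epsilon/(1-\sin2\theta)$.*

*(b) Let $\theta<\pi/12$. Starting from any $w_0$, let $\gamma^t$ maximize $\sum\gamma_{ij}y_iw_{t-1}^\top\tilde z_j$ over short couplings, and set $w_t=\sum\gamma^t_{ij}y_i\tilde z_j$. Then*

$$
|w_t-w^*|\le(2s)^t|w_0-w^*|+\frac{2\sqrt{s\epsilon}}{1-2s}.
$$

### 4.4 Chains of Shifts

Larger shifts can be handled when unlabeled intermediate domains are available. The danger is that errors accumulate. The next theorem shows that aligned labelings cannot drift far, however many small steps they take.

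**Theorem 8.** *Let $E$ be a $k$-dimensional subspace of $L^2$ of any probability space. Let $y_0,\dots,y_T$ be $\pm1$ variables with $\operatorname{dist}(y_t,E)^2\le\epsilon$ and $\Pr(y_t\ne y_{t-1})\le\eta$ for all $t$. Then*

$$
\Pr(y_T\ne y_0)\le\frac{\pi^2}2(k+1)(\sqrt\epsilon+\sqrt\eta)^2 .
$$

Call jointly distributed $(x_0,\dots,x_T,y)$ an *aligned chain* if the following hold.

1. The top $k$ scores of every $x_t$ span the same space $E$ of random variables.
2. $\operatorname{dist}(y,E)^2\le\epsilon$.
3. $\angle(v^\top x_{t-1},v^\top x_t)\le\theta$ for every $t\ge1$ and every nonzero $v$ in the top $k$ subspace of $x_t$.

The first condition holds for unknown rotations of any distribution whose top $k$ subspace is unique. The learner sees the law $Q_0$ of $(x_0,y)$ and the marginal law of each $x_t$. The target is $(x_T,y)$.

**Theorem 9.** *On an aligned chain, choose any labelings $Q_1,\dots,Q_T$ of the successive domains such that each has misalignment at most $\epsilon$ and lies within angle $\theta$ of its predecessor. Then*

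$$
\mathcal R(w(Q_T))\le\epsilon+\frac{4\epsilon}{1-\sin2\theta}\min\{T,\ 2\pi^2(k+1)\}.
$$

*Conversely, for each integer $K$ with $3\le K\le\min\{k,\theta T/\pi\}$, every learner has expected risk at least $\min\{1/2,K\epsilon\}$ on some aligned chain of rotations.*

For fixed $\theta$, with $k\ge3$ and $T\ge3\pi/\theta$, the minimax risk is thus of order $\min\{1,\epsilon\min(T,k)\}$. The alignment rank plays no role in a single shift, but it sets the level at which accumulation stops.

## 5. Related Work

The closest work is Imani et al. (2024), to whom the idea of using target alignment in place of the joint risk is due. Zhao et al. (2019) showed that the joint risk is a real obstacle for methods that match representations.

Optimal transport is a standard way to carry labels across a shift. Courty et al. (2017a) prove exact recovery when the shift is a positive definite affine map. The general bounds of Redko et al. (2017) and Courty et al. (2017b) retain a joint error term and an additive transport cost. The alternation in Theorem 7(b) is a constrained form of the JDOT method of Courty et al. (2017b), who show that its limit points are critical points. Under alignment, our version contracts from every initialization.

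Choosing a structured distribution near a perturbed one is the minimum distance principle of robust statistics (Donoho and Liu, 1988; Zhu et al., 2022). Chao and Dobriban (2023) and Nietert and Kuhn (2026) give minimax results for regression under Wasserstein perturbations. Their rates contain an additive term governed by the radius of the perturbation. In Theorem 3, unlabeled target data and aligned binary labels remove that term.

Self-training can correct the errors of a source classifier under expansion assumptions (Cai et al., 2021) or in mixture models (Frei et al., 2022). For gradual shifts, Kumar et al. (2020) require every point to move by less than the margin, and obtain a bound exponential in $T$. Wang et al. (2022) obtain a bound linear in the path length. Saberi et al. (2024) remove accumulation under a compatibility condition, which they verify for Gaussian and certain expanding families. Our results assume nothing about the shape of the distribution, and allow a constant fraction of the points to cross the decision boundary in one step.

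Several ingredients are classical. The center rule comes from optimal recovery (Micchelli and Rivlin, 1977). The test function in Theorem 2 is a signed version of the loss of Huber (1964). Theorem 7(a) follows the practice of turning a low-degree uniqueness proof into a semidefinite program (Barak and Steurer, 2014). It uses the fact that the vertices of a cube form no obtuse angle (see Danzer and Grünbaum, 1962). Theorem 8 combines a mountain-pass argument (Ambrosetti and Rabinowitz, 1973) with the removal of high-leverage mass (Dunagan and Vempala, 2004).

## 6. Examples

We give three examples that can be checked by hand. The first separates Theorem 3 from joint risk bounds. The other two show which assumptions produce the effect.

### 6.1 Large Joint Error

Let $y$ be a uniform sign. Let $\xi$ be independent of $y$, equal to each of $\pm1$ with probability $1/18$, and zero otherwise. Put

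$$
x=(y+2\xi,\,3\xi),\qquad\tilde x=(y,\,3\xi),\qquad\tilde y=y .
$$

Both domains are exactly aligned with $k=2$. Also $\mathbb E\tilde x\tilde x^\top=I$ and $W_2\le2/3<1/\sqrt2$. So Algorithm 1 with $\sin\theta=2/3$ has risk zero.

The points $\pm(1,3)$ each have mass $1/36$ in both domains, and their labels in the two domains are opposite. Every classifier therefore has joint error at least $1/18$. The regularizer of Imani et al. (2024), with both ranks equal to $2$, returns the source predictor $x_1-\frac23x_2$. Its target risk is $4/9$.

### 6.2 Real-Valued Labels

Let $x\sim\mathcal N(0,I_2)$ and $y=x_1$, and rotate the features by $\theta$ or $-\theta$. The two targets are exactly aligned and have the same feature law. Their labels are $\cos\theta\,\tilde x_1\pm\sin\theta\,\tilde x_2$. Every learner has risk at least $\sin^2\theta$ on one of them, so alignment alone does not correct a shift in regression.

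### 6.3 Margin without Alignment

In the construction of Appendix A.4, take $h_n=\cos(\pi n/m)$ with $m\ge7$. Both targets are separable with margin above $0.4$, by the predictors $g\pm h/2$. By (3),

$$
W_2^2\le\frac1{2(m-1)}+\frac{\pi^2}{4m^2}\le\frac1m .
$$

Every learner nevertheless has classification error at least $1/(2m)$ on one of the targets. So with a margin alone, arbitrarily small shifts cause error of order $W_2^2$.

After independent centered coordinates of low variance are appended, these labels have no energy on singular directions $3,\dots,d$. This is why misalignment must include the residual outside the feature span.

## 7. Discussion and Limitations

Label alignment can replace the joint risk assumption in classification. It undoes every shift of less than $45^\circ$ in the top directions, at a cost proportional to the misalignment. Neither the threshold nor the constant can be improved.

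The results have three limitations. The learner needs an upper bound on the shift, which unlabeled data cannot verify. The bounds are informative only when a linear function of the top scores fits the labels well in squared error. We have not tested the methods experimentally, and the semidefinite program, though polynomial, is large.

The main open question is whether Theorems 6 and 7 can be combined. The first uses a number of samples linear in $k$ for fixed $R$, but its estimator is not known to be efficient. The second is efficient in the size of the datasets, but independent samples may need size exponential in $k$ before a short coupling exists.

---

**Table of Contents**

1. Appendix A proves the results on a single shift.
2. Appendix B proves the results on samples and computation.
3. Appendix C proves the results on chains.

## Appendix A. Proofs for Sections 2.3 and 4.2

### A.1 Proof of Lemma 1

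Fix $v$. Glue two optimal matchings along their common marginal and apply the triangle inequality for angles in $L^2$. This proves the first claim.

The matrix inequality says that $\|v^\top x-v^\top\tilde x\|\le\sin\theta\,\|v^\top\tilde x\|$ for all $v\in\tilde V_k$. This implies $\angle(v^\top x,v^\top\tilde x)\le\theta$. The last claim follows from $|z-\tilde z|\le|x-\tilde x|/\tilde\sigma_k$. ∎

### A.2 Proof of Theorem 2

Let $D=y_1-y_2$. Since $|D|\in\{0,2\}$, we have $\mathbb E|D|=\|D\|^2/2$. Assume $\Pi D\ne0$ and put $u=\Pi D/\|\Pi D\|$. Then $u=v^\top\tilde x$ for some $v\in\tilde V_k$, and $\mathbb E[Du]=\|\Pi D\|$.

For $\tau>0$ define $F(a)=\int_0^a2\min(|t|,\tau)\,dt$. Then

$$
|2\tau a-F(a)|\le\tau^2,\qquad |F(a)-F(b)|\le\big|a|a|-b|b|\big| .
$$

For every $\lambda\ge1$ we also have

$$
\big|a|a|-b|b|\big|\le\frac\lambda2(a-b)^2+\frac1{2\lambda}(a+b)^2. \tag{2}
$$

If $ab\ge0$, the left side of (2) is $|a-b||a+b|$, and (2) is the AM–GM inequality. If $ab<0$, equality holds at $\lambda=1$, and the right side increases with $\lambda$ because $(a-b)^2\ge(a+b)^2$.

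By hypothesis there is a triple $(u_1,u_2,y)$ such that $(u_i,y)$ has the law of $(u,y_i)$ and $c:=\mathbb Eu_1u_2\ge\cos\varphi$. Taking $\lambda=\cot(\varphi/2)\ge1$,

$$
\mathbb E[DF(u)]=\mathbb E\big[y(F(u_1)-F(u_2))\big]\le\lambda(1-c)+\frac{1+c}\lambda\le2\sin\varphi .
$$

The last step holds because the preceding expression is nonincreasing in $c$ and equals $2\sin\varphi$ at $c=\cos\varphi$. Therefore

$$
2\tau\|\Pi D\|\le\mathbb E[DF(u)]+\tau^2\,\mathbb E|D|\le2\sin\varphi+\tau^2\|D\|^2/2 .
$$

Choosing $\tau=2\|\Pi D\|/\|D\|^2$ gives the claim. ∎

### A.3 Proof of Theorem 3(a)

**Lemma 10.** *Let $\mathcal Q$ be a family of labelings that contains $\tilde P$, each with misalignment at most $\epsilon$. Suppose that for some $\kappa<1$, any two members, however coupled, satisfy $\|\Pi(y_1-y_2)\|^2\le\kappa\|y_1-y_2\|^2$. Then any two members satisfy*

$$
\Pr(y_1\ne y_2)\le\frac\epsilon{1-\kappa},\qquad|w(Q_1)-w(Q_2)|^2\le\frac{4\kappa\epsilon}{1-\kappa}.
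$$

*Moreover, the center of the smallest ball containing $w(\mathcal Q)$ has risk at most $\epsilon/(1-\kappa)$.*

*Proof.* Write $w_a=w(Q_a)$ and $e_a=y_a-\Pi y_a$. By Pythagoras and the hypothesis,

$$
(1-\kappa)\|y_a-y_b\|^2\le\|e_a-e_b\|^2,\qquad|w_a-w_b|^2\le\frac\kappa{1-\kappa}\|e_a-e_b\|^2 .
$$

Since $\|e_a-e_b\|^2\le4\epsilon$ and $\|y_a-y_b\|^2=4\Pr(y_a\neq y_b)$, the two pairwise bounds follow. They do not use $\tilde P\in\mathcal Q$.

Now take finitely many members, with labels conditionally independent given $\tilde x$, and convex weights $\lambda_a$. Then

$$
\frac12\sum_{a,b}\lambda_a\lambda_b|w_a-w_b|^2\le\frac\kappa{1-\kappa}\Big(\sum_a\lambda_a\|e_a\|^2-\Big\|\sum_a\lambda_ae_a\Big\|^2\Big)\le\frac{\kappa\epsilon}{1-\kappa}.
$$

The resulting bound on the left side extends to points in the closure of the bounded set $w(\mathcal Q)$. The center of its smallest enclosing ball is a convex combination of points of that closure lying on the boundary sphere. For those points and weights, the left side is the squared radius. By (1), the center has risk at most $\epsilon+\kappa\epsilon/(1-\kappa)=\epsilon/(1-\kappa)$. ∎

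Any two admissible labelings are within angle $2\theta$ of each other by Lemma 1. By Theorem 2, Lemma 10 applies with $\kappa=s$ to the admissible labelings of misalignment at most $\epsilon$. This gives the bound for the center rule. For any member of that family, (1) gives risk at most $\epsilon+4s\epsilon/(1-s)=\frac{1+3s}{1-s}\epsilon$. ∎

### A.4 Proof of Theorem 3(b, c) and Corollary 4

We use one observation repeatedly. Suppose two problems give the learner the same input, and their target labels are opposite on a set of mass $p$. Since $(f-1)^2+(f+1)^2\ge2$, every learner has expected risk at least $p$ on one of them.

It suffices to treat $k=2$. For larger $k$, append independent uniform signs that the shift leaves unchanged. Part (c) now follows from the rotated square of Section 4.1.

For (b), let $n$ be uniform on the cycle $\mathbb Z_{2m}$. Define $g$ to be $1$ on $\{1,\dots,m-1\}$, $-1$ on $\{m+1,\dots,2m-1\}$, and $0$ at $0$ and $m$. Define $e$ to be $1$ at $0$, $-1$ at $m$, and $0$ elsewhere. The sequences $y^\pm=g\pm e$ take values in $\{\pm1\}$. They differ on mass $1/m$ and satisfy $y^-_{n+1}=y^+_n$.

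Let $h$ be a nonzero even function on the cycle, and set

$$
\tilde x_n=\Big(\frac{g_n}{\|g\|},\frac{h_n}{\|h\|}\Big),\qquad x_n=\frac{\tilde x_n+\tilde x_{n+1}}2 .
$$

As $g$ is odd, $\mathbb E\tilde x\tilde x^\top=I$. The source is $(x_n,y_n^+)$, and the two targets are $(\tilde x_n,y_n^\pm)$. Sending $x_n$ to $\tilde x_n$ is a matching with the first target. Sending it to $\tilde x_{n+1}$ is a matching with the second. In both cases

$$
W_2^2\le\frac14\left(\frac2{m-1}+2-2\,\frac{\sum_nh_nh_{n+1}}{\sum_nh_n^2}\right). \tag{3}
$$

Fix $0<\psi<\theta$ and put $a=\tan(\pi/4-\psi)$. Then

$$
\frac{2a}{1+a^2}=\cos2\psi,\qquad\frac{1-a^2}{1+a^2}=\sin2\psi .
$$

Take $h_n=a^{|n|}-a^{|n-m|}$, where $|n|$ is the cyclic distance to $0$. As $m\to\infty$,

$$
\sum h_n^2\to\frac{2(1+a^2)}{1-a^2},\qquad\sum h_nh_{n+1}\to\frac{4a}{1-a^2},\qquad\sum e_nh_n\to2 .
$$

The right side of (3) tends to $\sin^2\psi$, so $W_2\le\sin\theta$ for large $m$. Since $e$ is orthogonal to $g$, both targets have misalignment

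$$
\frac1{2m}\left(2-\frac{(\sum e_nh_n)^2}{\sum h_n^2}\right)=\frac{1-\sin2\psi+o(1)}m .
$$

Fix $\beta>0$ and take $m=\lceil(1-\sin2\psi+\beta)/\epsilon\rceil$. For small $\epsilon$ both problems belong to the class, and the minimax risk is at least $1/m$. Letting $\epsilon\to0$, then $\beta\to0$ and $\psi\to\theta$, gives the lower bound in (b). The upper bound is part (a).

For Corollary 4, take $\sin\theta=1/c$ and use $1-\sin2\theta=(\cos\theta-\sin\theta)^2$. If $k=0$, predict zero. If $c\le\sqrt2$, take $\Delta=1/\sqrt2$. The class then contains the pairs above for every $\psi<\pi/4$, and their ratio of risk to misalignment is unbounded. ∎

### A.5 Proof of Proposition 5

Let $Q_1,Q_2$ be labelings within angle $\theta$ of $B$-reweightings $q_1P,q_2P$. Let $D=y_1-y_2$, assume $\Pi D=v^\top\tilde x\ne0$, and put $\alpha=\angle(D,\Pi D)$. We claim that $\beta:=\theta+\alpha\ge\theta_B$. We may assume $\beta<\pi/2$.

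Glue the optimal matching of $q_1P$ and $Q_1$ in direction $v$ to the law of $(\tilde x,y_1,y_2)$. Then $y=y_1$ and $\angle(v^\top x,D)\le\beta$. So $v^\top x$ is within distance $\sin\beta\,\|v^\top x\|$ of a nonnegative multiple of $D$. Since $yD\ge0$, this gives

$$
\|(y\,v^\top x)_-\|\le\sin\beta\,\|v^\top x\|
$$

under $q_1P$.

Put $M_\pm=\mathbb E_P(y\,v^\top x)_\pm^2$. Rearranging and removing the weights gives $M_-\le B\tan^2\beta\,M_+$. The same argument for $Q_2$, where $y_2D\le0$, gives $M_+\le B\tan^2\beta\,M_-$. We have $M_++M_->0$ because $\theta<\pi/2$. Hence $B\tan^2\beta\ge1$, which is the claim.

Now apply Lemma 10, with $\kappa=\cos^2(\theta_B-\theta)$, to all such labelings of misalignment at most $\epsilon$. ∎

## Appendix B. Proofs for Section 4.3

### B.1 Proof of Theorem 6

The sets $\{y=b,\ v^\top x\le t\}$, with $b=\pm1$, $v\in\tilde V_k$ and $t\le\infty$, have VC dimension $O(k)$. We use the Vapnik–Chervonenkis, Hoeffding and Bernstein inequalities (Boucheron et al., 2013). With probability at least $1-\delta$, the following hold for an absolute constant $C_0$.

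1. In both domains, the empirical and true probabilities of all these sets differ by at most $\eta=C_0\sqrt{(k+\log(2/\delta))/n}$.
2. The class proportions of the two samples differ by some $\eta_0\le\min\{2\eta,\ C_0\sqrt{\log(2/\delta)/n}\}$.
3. The predictor $f^*=w^{*\top}\tilde z$ has empirical risk at most $2\epsilon+C_0R^2\log(2/\delta)/n$ against the hidden target labels. Here we use that its loss is at most $4R^2$.

Change a fraction $\eta_0$ of the hidden labels so that the class proportions agree. Call the resulting empirical labeling $\hat Q$, and the empirical source $\hat P$.

We show that $\hat Q$ is admissible. Fix $v$. In each domain, divide the projection on $v$ by its population norm to obtain a variable $a\in[-R,R]$. Encode $(a,y)$ by the number $a+2Ry\in[-3R,3R]$. The map from this number back to $a$ is 1-Lipschitz.

Generate the encoded variables under $P,\hat P,\tilde P,\hat Q$ from one uniform variable, using their quantile functions. This gives the optimal matching of $P$ with $\tilde P$, and a matching of $\hat P$ with $\hat Q$. In each domain the population and empirical distribution functions differ by at most $4\eta$. The encoded variables therefore differ by at most $24R\eta$ in $L^1$, and by at most $12R\sqrt\eta$ in $L^2$.

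For large enough $C$, we have $12R\sqrt\eta\le(\theta'-\theta)/4$. Each empirical projection is then within angle $(\theta'-\theta)/2$ of its population version, and has norm at least $1/2$. It follows that $\theta(\hat P,\hat Q)\le\theta'$. It also follows that $\|f\|\le2\|f\|_n$ for every linear function $f$ of the scores, where $\|\cdot\|_n$ is the empirical target norm.

The risk of $f^*$ under $\hat Q$ is at most

$$
\epsilon_1:=4\epsilon+2C_0R^2\log(2/\delta)/n+8\eta_0=O\big(\epsilon+\sqrt{\log(2/\delta)/n}\big),
$$

where we used the lower bound on $n$. So $\hat Q$ has misalignment at most $\epsilon_1$, and its least-squares fit $f_{\hat Q}$ satisfies $\|f_{\hat Q}-f^*\|_n^2\le\epsilon_1$.

Let $\hat f$ be the output and put $s'=\sin2\theta'$. Theorem 2 and Lemma 10, applied on the sample, give $\|\hat f-f_{\hat Q}\|_n^2\le4s'\epsilon_1/(1-s')$. Hence $\|\hat f-f^*\|^2\le32\epsilon_1/(1-s')$, and (1) finishes the proof. ∎

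### B.2 Proof of Theorem 7

Let $\gamma^*$ be the short coupling in the hypothesis.

**(a)** The functionals $L_{ij}(p)=\gamma^*_{ij}p(\tilde y)$ are feasible, so the optimal value is at most $\epsilon$. Take an optimal solution. Define the affine polynomials

$$
D_j=b_j-\tilde y_j,\qquad u=w(b)-w^*=\frac1m\sum_jD_j\tilde z_j,
$$

and put $A=L(|u|^2)$ and $N=\frac1m\sum_jL(D_j^2)$.

For arrays of affine polynomials indexed by $(i,j,l)\in[n]\times[m]\times[m]$, define

$$
\langle p,p'\rangle=\sum_{i,j,l}n\gamma^*_{il}\,L_{ij}(p_{ijl}\,p'_{ijl}).
$$

This form is positive semidefinite by (S2). Summing $n\gamma^*_{il}L_{ij}$ over $l$ gives $L_{ij}$. By (S1), summing it over $j$ gives $\gamma^*_{il}L$. Consider the five arrays

$$
D'=D_j,\quad U'=u^\top\tilde z_j,\quad V=u^\top z_i,\quad U''=u^\top\tilde z_l,\quad D''=D_l .
$$

The marginal identities and $\frac1m\sum\tilde z_j\tilde z_j^\top=I$ give

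$$
\|D'\|^2=\|D''\|^2=N,\qquad\|U'\|^2=\|U''\|^2=\langle D',U'\rangle=\langle D'',U''\rangle=A .
$$

Constraint (S3) with $a=w^*$ gives $\|U'-V\|^2\le A\sin^2\theta$. We also have $\|U''-V\|^2\le A\sin^2\theta$, because $\gamma^*$ is short and $L$ is nonnegative on squares.

Next we show that $\langle D',D''\rangle\le0$. If $\gamma^*_{il}>0$, then $\tilde y_l=y_i$. By (S2) and Cauchy–Schwarz, $L_{ij}((b_j-y_i)p)=0$ for every affine $p$. Hence

$$
L_{ij}(D_jD_l)=(y_i-\tilde y_j)\,L_{ij}(b_l-y_i)=-\tfrac12(1-y_i\tilde y_j)\,L_{ij}\big((b_l-y_i)^2\big)\le0,
$$

where the second equality uses $L_{ij}(b_l^2-1)=0$.

Suppose $A>0$, and let $\cos\alpha=\sqrt{A/N}$. Following the angles along $D',U',V,U'',D''$ gives $\pi/2\le2\alpha+2\theta$. Thus

$$
A\le N\cos^2(\pi/4-\theta)=\frac{1+s}2N .
$$

This is also true when $A=0$.

Finally, $N-A=\frac1m\sum_jL((D_j-u^\top\tilde z_j)^2)$, and

$$
D_j-u^\top\tilde z_j=(b_j-w(b)^\top\tilde z_j)-(\tilde y_j-w^{*\top}\tilde z_j).
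$$

The mean square of the first bracket under $L$ is the objective value. That of the second is $\epsilon_k(\tilde P)$. So $N-A\le4\epsilon$, and $A\le4\epsilon(1+s)/(1-s)$. By Cauchy–Schwarz, $|\hat w-w^*|^2=|L(u)|^2\le A$. Equation (1) gives

$$
\mathcal R(\hat w)\le\frac{5+3s}{1-s}\,\epsilon\le\frac{8\epsilon}{1-s}.
$$

**(b)** Draw $(i,j)\sim\gamma^t$. Put $D=y_i-\tilde y_j$ and $f=w_{t-1}^\top\tilde z_j$. The transported labeling and the true one are both admissible by Lemma 1. Theorem 2 therefore gives $|w_t-w^*|=\|\Pi D\|\le\sqrt s\,\|D\|$.

Optimality of $\gamma^t$ against $\gamma^*$ gives $\mathbb E[Df]\ge0$. Also $\mathbb E[D\tilde y]=-\|D\|^2/2$. So

$$
\tfrac12\|D\|^2\le\mathbb E[D(f-\Pi\tilde y)]+\mathbb E[D(\Pi\tilde y-\tilde y)]\le\|D\|\big(\sqrt s\,|w_{t-1}-w^*|+\sqrt\epsilon\big).
$$

Thus $|w_t-w^*|\le2s|w_{t-1}-w^*|+2\sqrt{s\epsilon}$. Since $2s<1$, iterating gives the claim. ∎

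## Appendix C. Proofs for Section 4.4

### C.1 Proof of Theorem 8

Let $\phi(t)=1+\cos\pi t$. Then $\phi''=\pi^2(1-\phi)$, and $\phi(t)\le\frac{\pi^2}2(t-y)^2$ for $y=\pm1$.

**Lemma 11.** *Let $F\subseteq\mathbb R^N$ be a subspace of dimension at most $m$ that contains a sign vector $a$. For $q\in[0,\infty)^N$ put $\Psi_q(f)=\sum_iq_i\phi(f_i)$. Let $H(q)$ be the infimum, over continuous paths in $F$ from $a$ to $-a$, of the maximum of $\Psi_q$ on the path. Then $H(q)\ge\frac1m\sum_iq_i$.*

*Proof.* The function $H$ is continuous and homogeneous of degree one. Also $H(q)\ge2\max_iq_i$, since each coordinate must cross zero. Let $q$ minimize $H$ on the probability simplex, and write $h=H(q)>0$ and $\Psi=\Psi_q$. We must show that $h\ge1/m$.

Delete the coordinates with $q_i=0$ and replace $F$ by its projection. This does not change $H$ for weights supported on the remaining coordinates. Indeed, a projected path can be lifted linearly, and its endpoints can be joined to $\pm a$ at zero cost.

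Give $F$ the inner product $\sum q_if_ig_i$, and take an orthonormal basis $e^1,\dots,e^{m'}$, where $m'\le m$. The leverages $\ell_i=\sum_j(e_i^j)^2$ satisfy $\sum q_i\ell_i=m'$, and $g_i^2\le\ell_i\|g\|^2$ for $g\in F$. Put $\Lambda(f)=\sum q_i\ell_i\phi(f_i)$. Then

$$
\nabla^2\Psi(f)[g,g]=\pi^2\sum_iq_i(1-\phi(f_i))g_i^2\ge\pi^2(1-\Lambda(f))\|g\|^2. \tag{4}
$$

The Hessian has norm at most $\pi^2$, and the first and third derivatives of $\Psi$ are uniformly bounded.

Fix $\beta\in(0,1)$. By (4) and Taylor's theorem, we can choose $r>0$ and $0<c\le h/2$ with two properties. First, $\Psi$ changes by less than $h/2$ within distance $r$. Second,

$$
\Psi(f+g)\ge\Psi(f)-r\|\nabla\Psi(f)\|+3c\quad\text{whenever }\Lambda(f)\le\beta\text{ and }\|g\|=r. \tag{5}
$$

Let $0<\delta\le c$, and take a path on which $\Psi\le h+\delta$. Apply the map $G(f)=f-\nabla\Psi(f)/\pi^2$ to every point of the path. This map is continuous and fixes $\pm a$. It lowers $\Psi$ by at least $\|\nabla\Psi(f)\|^2/(2\pi^2)$, and $\|\nabla\Psi(G(f))\|\le2\|\nabla\Psi(f)\|$. So every point $f$ of the new path satisfies

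$$
\Psi(f)\le h+\delta-\frac{\|\nabla\Psi(f)\|^2}{8\pi^2}. \tag{6}
$$

Suppose such a point has $\Lambda(f)\le\beta$ and $\Psi(f)>h-c$. The endpoints have $\Psi=0$, so they are farther than $r$ from $f$. The path therefore meets the sphere of radius $r$ about $f$, and (5) gives $\|\nabla\Psi(f)\|\ge c/r$.

Put $c'=\min\{c,\ c^2/(8\pi^2r^2)\}$, which does not depend on $\delta$. By the previous paragraph and (6), every point of the new path satisfies

$$
\Lambda(f)>\beta\quad\text{or}\quad\Psi(f)\le h+\delta-c' .
$$

Choose $0<\tau\le c'$ with $\tau\max_i\ell_i<1$, and let $q_i'=q_i(1-\tau\ell_i)$. In either case,

$$
\Psi_{q'}(f)=\Psi(f)-\tau\Lambda(f)\le h+\delta-\tau\beta .
$$

Letting $\delta\to0$ gives $H(q')\le h-\tau\beta$. On the other hand $\sum q_i'=1-\tau m'$, so the minimality of $q$ gives $H(q')\ge(1-\tau m')h$. Hence $m'h\ge\beta$. Let $\beta\to1$. ∎

To prove Theorem 8, put $f_0=y_0$ and $f_T=y_T$, and let $f_t$ be the projection of $y_t$ on $E$ for $0<t<T$. Each point $f$ of the segment $[f_{t-1},f_t]$ lies within $\sqrt\epsilon+\sqrt\eta$ of $y_{t-1}$ or of $y_t$. Thus

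$$
\mathbb E\phi(f)\le\frac{\pi^2}2(\sqrt\epsilon+\sqrt\eta)^2
$$

along the whole polygonal path.

Restrict to the event $\{y_T\ne y_0\}$. There the path runs from $y_0$ to $-y_0$ inside a space of dimension at most $k+1$. On a finite probability space, Lemma 11 now gives the theorem.

In general, apply the same argument to the empirical measure of an independent sample, and let the sample size grow. The finitely many quantities $\|f_t-y_t\|$, $\Pr(y_t\ne y_{t-1})$ and $\Pr(y_T\ne y_0)$ converge by the strong law of large numbers. ∎

### C.2 Proof of Theorem 9

**Upper bound.** The true labelings form an allowed sequence, so one exists. Given $Q_1,\dots,Q_T$, draw $y_t$ from $Q_t(\cdot\mid x_t)$ on the probability space of the chain, and put $y_0=y$. Every $y_t$ is within $\sqrt\epsilon$ of $E$.

The laws of $(x_t,y_t)$ and $(x_t,y_{t-1})$ are thus two labelings of domain $t$ with misalignment at most $\epsilon$. Both are within angle $\theta$ of $Q_{t-1}$, measured in the top subspace of domain $t$. This holds for the first by the learner's choice, and for the second by condition 3.

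Theorem 2 and the pairwise bound in Lemma 10 give $\Pr(y_t\ne y_{t-1})\le\epsilon/(1-s)$. A union bound and Theorem 8 then give

$$
\Pr(y_T\ne y)\le\frac\epsilon{1-s}\min\{T,\ 2\pi^2(k+1)\}.
$$

By (1), the risk is at most $\epsilon+\|y_T-y\|^2=\epsilon+4\Pr(y_T\ne y)$.

**Lower bound.** Put $p=\min\{1/2,K\epsilon\}$ and $m=\lfloor(K-1)/2\rfloor\ge K/4$. Define $(x_0,y)$, with $x_0\in\mathbb R^k$, as follows.

- With probability $p$, draw a uniform angle $\omega$. The first $2m$ coordinates are $\sqrt{2/p}\,(\cos j\omega,\sin j\omega)$ for $j=1,3,\dots,2m-1$. The others are zero, and $y=\operatorname{sign}\cos\omega$.
- Otherwise the first $2m$ coordinates are zero. The others are independent uniform signs divided by $\sqrt{1-p}$, and $y$ is the first of these signs.

The second moment matrix is $I$. By the Fourier series of the square wave, the misalignment is

$$
\frac{8p}{\pi^2}\sum_{j>2m,\ j\text{ odd}}\frac1{j^2}\le\frac{2p}{\pi^2m}\le\epsilon .
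$$

In the first chain, nothing moves. In the second, each step rotates the plane of frequency $j$ by $j\pi/T\le\theta$. Both are aligned chains, and they have the same source and the same unlabeled marginals. After $T$ steps the second chain has negated the first $2m$ coordinates. The two targets therefore have opposite labels on mass $p$, and every learner has expected risk at least $p$ on one of them. ∎

## References

A. Ambrosetti and P. Rabinowitz. Dual variational methods in critical point theory and applications. *Journal of Functional Analysis*, 1973.

B. Barak and D. Steurer. Sum-of-squares proofs and the quest toward optimal algorithms. *Proceedings of the ICM*, 2014.

S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010a.

S. Ben-David, T. Lu, T. Luu, and D. Pál. Impossibility theorems for domain adaptation. *AISTATS*, 2010b.

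S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

T. Cai, R. Gao, J. D. Lee, and Q. Lei. A theory of label propagation for subpopulation shift. *ICML*, 2021.

P. Chao and E. Dobriban. Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853, 2023.

N. Courty, R. Flamary, D. Tuia, and A. Rakotomamonjy. Optimal transport for domain adaptation. *IEEE TPAMI*, 2017a.

N. Courty, R. Flamary, A. Habrard, and A. Rakotomamonjy. Joint distribution optimal transportation for domain adaptation. *NeurIPS*, 2017b.

L. Danzer and B. Grünbaum. Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee. *Mathematische Zeitschrift*, 1962.

I. Deshpande et al. Max-sliced Wasserstein distance and its use for GANs. *CVPR*, 2019.

D. Donoho and R. Liu. The "automatic" robustness of minimum distance functionals. *Annals of Statistics*, 1988.

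J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 2004.

S. Frei, D. Zou, Z. Chen, and Q. Gu. Self-training converts weak learners to strong learners in mixture models. *AISTATS*, 2022.

P. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 1964.

E. Imani, W. Hu, and M. White. Representation alignment in neural networks. *TMLR*, 2022.

E. Imani, G. Zhang, R. Li, J. Luo, P. Poupart, P. H. S. Torr, and Y. Pan. Label alignment regularization for distribution shift. *JMLR*, 25, 2024. arXiv:2211.14960.

A. Kumar, T. Ma, and P. Liang. Understanding self-training for gradual domain adaptation. *ICML*, 2020.

C. Micchelli and T. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, 1977.

S. Nietert and D. Kuhn. Regret-optimal Wasserstein-robust linear regression. arXiv:2610.42109, 2026.

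I. Redko, A. Habrard, and M. Sebban. Theoretical analysis of domain adaptation with optimal transport. *ECML PKDD*, 2017.

A. H. Saberi et al. Gradual domain adaptation via manifold-constrained distributionally robust optimization. arXiv:2410.14061, 2024.

H. Wang, B. Li, and H. Zhao. Understanding gradual domain adaptation: Improved analysis, optimal path and beyond. *ICML*, 2022.

H. Zhao, R. Tachet des Combes, K. Zhang, and G. Gordon. On learning invariant representations for domain adaptation. *ICML*, 2019.

B. Zhu, J. Jiao, and J. Steinhardt. Generalized resilience and robust statistics. *Annals of Statistics*, 2022.
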